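\documentclass[10pt,reqno]{article}

\usepackage{amsthm,amsmath,amssymb,amsfonts}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\FA}{{\mathcal A}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Lloc}{L^1_{\mathrm{loc}}}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\title{A Complete Stability Classification of Multidimensional
Fornasini--Marchesini Systems with Bounded Boundary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

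\maketitle

\begin{abstract}
We determine the stability type of the system
\[
x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m,
\]
for every $m\geq2$ and arbitrary complex $n\times n$ matrices $A_k$. The boundary data are bounded, and attractivity refers to Pringsheim convergence. Bourget and McMillen characterized asymptotic stability in this setting and left the critical spectral boundary open. We prove that the system is Lyapunov stable if and only if the normalized resolvents
\[
(1-|z_k|)(I-z_1A_1-\cdots-z_mA_m)^{-1}A_k,\qquad k=1,\ldots,m,
\]
are defined and bounded on the open unit polydisk and all their tangents are uniformly continuous. The tangents are the limits obtained by magnifying the angular variables, and they are rational functions of bounded degree. Among stable systems, the asymptotically stable ones are those whose tangents are all constant. It follows that the Lyapunov stable tuples form a semialgebraic set. Moreover, for each fixed $m$, the stability type of a system with Gaussian rational entries can be computed in polynomial time. An example with $m=3$ shows that Lyapunov stability is strictly stronger than maximum-norm stability of the same recurrence on the whole lattice.
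\end{abstract}

\medskip
\noindent\textbf{Keywords:} Fornasini--Marchesini models; Lyapunov stability; Neutral stability; Wiener algebra; Subanalytic functions; Decidability.

\section{Introduction}

The Fornasini--Marchesini (FM) models \cite{FoMa78} describe a state that evolves in several discrete directions at once. In dimension $m\geq2$, the homogeneous model with coefficients $A_1,\ldots,A_m\in\mathcal M_n(\C)$ is
\begin{equation}\label{rec}
x_\alpha=\sum_{k=1}^mA_kx_{\alpha-e_k},\qquad\alpha\in\N^m.
\end{equation}
A solution is determined by its values on the coordinate faces, and the system is Lyapunov stable when bounded boundary values always give bounded solutions. Set
\[
P(z):=z_1A_1+\cdots+z_mA_m,\qquad q(z):=\det(I-P(z)).
\]
Extending their two-dimensional work \cite{BM2D}, Bourget and McMillen \cite[Theorem~4.1]{BM} proved that \eqref{rec} is asymptotically stable exactly when the spectral radius $\rho(P(z))$ is less than one on the unit torus $\T^m$. They also showed that it is unstable if $\rho(P(z))>1$ somewhere on $\T^m$. They singled out the remaining case,
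\[
\max_{z\in\T^m}\rho(P(z))=1,
\]
as the principal open problem.

The same authors have since settled several parts of the theory. Attractivity implies Lyapunov stability \cite{BMattr}. The critical case is classified for commuting matrices in any dimension \cite{BMcomm}, and for $m=n=2$ \cite{BMW}. For $m=2$ and any $n$, the paper \cite{BMW} also expresses Lyapunov stability as boundedness of all powers of two transfer matrices in the Wiener algebra. It decides this boundedness for holomorphic symbols with finitely many critical points and simple peripheral eigenvalues. The general problem is recorded as open in \cite{BMcomm}.

Related questions arise in the maximum-norm stability of difference schemes. In one space variable these were treated by Thom\'ee \cite{Th65} for scalar schemes and by Serdyukova \cite{Se67} for systems. Sufficient conditions for scalar schemes in several variables are given in \cite{RaSa17}. The FM problem has a further difficulty. When $m\geq3$, the transfer matrices of a stable system need not be smooth on the torus, because they may have nonessential singularities of the second kind, in the sense of \cite{Go77}.

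In this paper we settle the critical case for all $m$ and $n$, with no assumption on the matrices.

\medskip
\noindent\textbf{The classification theorem.}
Our criterion concerns the \emph{normalized resolvent}
\begin{equation}\label{Gdef}
G=[\,G_1\ \cdots\ G_m\,],\qquad G_k(z):=(1-|z_k|)(I-P(z))^{-1}A_k.
\end{equation}
A \emph{tangent} is a limit of functions $\xi\mapsto G(z_\nu e^{iL_\nu\xi})$ on $\R^m$, where the $z_\nu$ lie in the open unit polydisk $\D^m$ and the $L_\nu$ are real matrices tending to zero. Different directions may be magnified at different rates. Theorem~\ref{main} states that \eqref{rec} is Lyapunov stable if and only if
\begin{enumerate}
\item[(i)] $q$ has no zero in $\D^m$ and $G$ is bounded there, and
\item[(ii)] every tangent is uniformly continuous.
\end{enumerate}
Under these conditions the system is asymptotically stable if all tangents are constant, and neutrally stable otherwise. This last distinction is deduced from \cite[Theorem~4.1]{BM}.

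The necessity of (i) and (ii) follows classical lines. Condition (i) is a resolvent condition of Kreiss type \cite{Kr62}. Testing Fourier multipliers by rescaling and passing to a limit is an idea used by H\"ormander \cite{Ho60} and Brenner \cite{Br66}. The substance of the theorem is sufficiency. We show that a subanalytic family of functions with uniformly continuous tangents is, up to a small error, a finite sum of affinely rescaled fixed functions. The successive extraction of these functions is modeled on the profile decompositions of concentration-compactness theory \cite{Ge98}; its termination comes from cell decomposition. We apply the decomposition first to the logarithmic derivative of $q$, which yields derivative estimates of Marcinkiewicz type for $G$. We then apply it to $G$ itself.

\medskip
\noindent\textbf{A finite test.}
Under (i), the tangents are rational functions whose coefficients range over a compact semialgebraic set. Hence the Lyapunov stable tuples form a semialgebraic set, although the definition involves infinitely many sums of absolute values. Theorem~\ref{decide} proves this. It also shows that, for fixed $m$ and Gaussian rational entries, the stability type is computable in polynomial time. Certified algebraic tests were previously available for the strict condition that $q$ have no zero in the closed polydisk; see \cite{BoQuRo19}.

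\medskip
\noindent\textbf{Organization.}
Section~2 fixes the terminology. Section~3 treats word sums, the rationality of tangents, and the facts we need from subanalytic geometry. Section~4 proves the decomposition and a bound in the Fourier algebra. Section~5 contains the classification theorem, and Section~6 the finite test. Section~7 gives two critical examples, and Section~8 lists some remaining questions.

\section{Definitions and notation}

We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$ and $\mathbf 1=(1,\ldots,1)$, and $e_k$ is the $k$-th coordinate vector. Products and exponentials of vectors in $\C^m$ are taken coordinatewise. Let $\mathcal H$ be the set of $\beta\in\N_0^m$ with exactly one zero component. As in \cite{BM}, $\mathcal S(A_1,\ldots,A_m)$ denotes the recurrence \eqref{rec} with boundary data $(x_\beta)_{\beta\in\mathcal H}\in\ell^\infty(\mathcal H;\C^n)$. We use the maximum norm on $\C^n$ and the induced norm on $\mathcal M_n(\C)$. By linearity, the stability notions of \cite{BM} take the following form.

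\begin{defn}
The system is \emph{Lyapunov stable} if there is a constant $C$ such that every solution satisfies
\[
\sup_{\alpha\in\N^m}\|x_\alpha\|\leq C\sup_{\beta\in\mathcal H}\|x_\beta\|,
\]
and \emph{unstable} otherwise. It is \emph{attractive} if every solution tends to zero as $\min_k\alpha_k\to\infty$. A Lyapunov stable system is \emph{asymptotically stable} if it is attractive, and \emph{neutrally stable} if it is not.
\end{defn}

\begin{defn}\label{def:tangent}
The system satisfies the \emph{Kreiss condition} if $q$ has no zero in $\D^m$ and the function $G$ in \eqref{Gdef} is bounded on $\D^m$. In that case, a \emph{tangent} is any limit in $\Lloc(\R^m)$ of a sequence
\begin{equation}\label{blow}
\xi\longmapsto G\bigl(z_\nu e^{iL_\nu\xi}\bigr),\qquad z_\nu\in\D^m,\quad L_\nu\in\mathcal M_m(\R),\quad L_\nu\to0.
\end{equation}
\end{defn}

A function on $\R^m$ is called continuous, uniformly continuous or constant if it agrees almost everywhere with such a function, and $\|\cdot\|_\infty$ is the essential supremum. We write $B_R$ for the open Euclidean ball of radius $R$ about the origin, and $\|L\|$ for the Frobenius norm of $L\in\mathcal M_m(\R)$. The space of continuous functions vanishing at infinity is $C_0$, and $\Aff$ is the group of invertible affine maps of $\R^m$. Constants denoted by $C$ or $C'$ may change from line to line.

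The \emph{Fourier algebra} $\FA$ consists of the functions with integrable Fourier transform, normed by $\|u\|_\FA=(2\pi)^{-m}\|\widehat u\|_{L^1}$. It is a Banach algebra, it is dense in $C_0$, and it contains the Sobolev space $H^m(\R^m)$. Its norm is invariant under composition with elements of $\Aff$.

\begin{rem}\label{measures}
The Fourier transform of a finite measure is uniformly continuous. By weak-$*$ compactness, a sequence of Fourier transforms of measures of uniformly bounded mass has a subsequence that converges, as distributions, to the transform of a finite measure.
\end{rem}

We use the following part of \cite[Theorem~4.1]{BM}.

\begin{theo}[Bourget--McMillen]\label{BMthm}
The following are equivalent: the system is asymptotically stable; $\rho(P(z))<1$ on $\T^m$; $q$ has no zero in $\overline\D^{\,m}$.
\end{theo}

\section{Preliminary results}

For $\beta\in\N_0^m$, let $W_\beta$ be the sum of the words containing each $A_k$ exactly $\beta_k$ times. Thus $(I-P(z))^{-1}=\sum_\beta W_\beta z^\beta$ near the origin. By \cite[Proposition~3.1]{BM},
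\begin{equation}\label{repr}
x_\alpha=\sum_{k=1}^m\ \sum_{\substack{\beta_k=\alpha_k-1\\ 0\leq\beta_l<\alpha_l\ (l\neq k)}}W_\beta A_k\,x_{\alpha-\beta-e_k}.
\end{equation}
For $j\geq1$, put
\[
a_{k,j}:=\sum_{\beta:\ \beta_k=j-1}\|W_\beta A_k\|\in[0,\infty].
\]
For $m=2$, the equivalence of (a) and (b) below is \cite[Theorem~3.1]{BMW}. The passage to (c) is a standard averaging argument.

\begin{lem}\label{abel}
The following are equivalent:
\begin{enumerate}
\item[(a)] the system is Lyapunov stable;
\item[(b)] $\sup_{k,j}a_{k,j}<\infty$;
\item[(c)] $\limsup_{\sigma\to0^+}\sigma\sum_{j\geq1}a_{k,j}e^{-\sigma j}<\infty$ for every $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Formula \eqref{repr} shows that (b) implies (a). The points of $\mathcal H$ occurring in \eqref{repr} are distinct. We may therefore choose data of norm one that align the phases of all terms in any given component of $x_\alpha$. Under (a), the norms of the matrices in \eqref{repr} then sum to at most $nC$. Letting $\alpha_l\to\infty$ for $l\neq k$ gives (b).

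Clearly (b) implies (c). Assume (c), fix $k$, and write $a_j=a_{k,j}$. Taking $\sigma=1/J$ gives $a_1+\cdots+a_J\leq CJ$ for large $J$. Cutting words after each occurrence of $A_k$ shows that $a_j$ is the sum of the norms of the coefficients of the formal power series
\[
\Bigl[\Bigl(I-\sum_{l\neq k}z_lA_l\Bigr)^{-1}A_k\Bigr]^j.
\]
Hence $a_J\leq a_ja_{J-j}$ for $0<j<J$, and
\[
(J-1)\sqrt{a_J}\leq\sum_{j=1}^{J-1}\frac{a_j+a_{J-j}}2\leq CJ.
\]
This proves (b).
\end{proof}

We next show that tangents are rational. Set $D:=\binom{n+m}{m}$.

\begin{lem}\label{jets}
Let $u$ be a polynomial of degree at most $n$ on $\C^m$. Let $z\in\C^m$, let $w\in\R^m$ with $|w|\leq1$, and put $v(t):=u(ze^{itw})$. With $C$ depending only on $m$ and $n$,
\begin{align}
|v^{(j)}(0)|&\leq C\max_{0\leq t\leq1}|v(t)|\qquad(0\leq j\leq D+2m),\label{bern}\\
\Bigl|v(1)-\sum_{j<D}\frac{v^{(j)}(0)}{j!}\Bigr|&\leq C|w|\max_{j<D}|v^{(j)}(0)|.\label{taylor}
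\end{align}
\end{lem}

\begin{proof}
The function $v$ is annihilated by $\prod_\alpha(d/dt-i\alpha\cdot w)$, where $\alpha$ runs over the $D$ multi-indices of order at most $n$. Thus
\[
v^{(D)}=\sum_{j<D}c_j(w)v^{(j)},
\]
where the $c_j$ are polynomials vanishing at $w=0$. Gronwall's inequality and Taylor's formula give \eqref{taylor}. For a general solution of this equation, $\max_{[0,1]}|v|$ is a continuous function of $w$ and the initial data, and it is positive for nonzero data. Compactness gives \eqref{bern} for $j<D$, and the equation gives the remaining cases.
\end{proof}

Assume the Kreiss condition. For $z\in\D^m$ and $L\in\mathcal M_m(\R)$, consider the functions
\begin{equation}\label{numden}
\xi\mapsto(qG)(ze^{iL\xi}),\qquad\xi\mapsto q(ze^{iL\xi}).
\end{equation}
Take their Taylor polynomials of degree $D-1$ at $\xi=0$. Divide both by the Euclidean norm of the coefficient vector of the second, which is nonzero because $q(z)\neq0$. Call the results $a_{z,L}$ and $b_{z,L}$, and let
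\begin{equation}\label{Xdef}
X:=\text{the closure of }\{(L,a_{z,L},b_{z,L}):z\in\D^m,\ \|L\|\leq1\}.
\end{equation}

\begin{Prop}\label{rational}
Under the Kreiss condition, $X$ is compact, and every sequence \eqref{blow} has a subsequence that converges in $\Lloc$. The tangents are exactly the quotients $a/b$ with $(0,a,b)\in X$.
\end{Prop}

\begin{proof}
Divide the functions \eqref{numden} by the same normalizing factor. Since the moduli of the coordinates of $ze^{iL\xi}$ do not depend on $\xi$, Lemma~\ref{jets} applies to their entries with $w=L\xi$. Here $v^{(j)}(0)/j!$ is the value at $\xi$ of the homogeneous Taylor term of degree $j$.

By \eqref{taylor}, the normalized second function is uniformly bounded on $B_1$. The Kreiss condition gives the same for the first, so \eqref{bern} bounds the coefficients of $a_{z,L}$. Hence $X$ is compact.

Suppose that $L_\nu\to0$ and $(a_{z_\nu,L_\nu},b_{z_\nu,L_\nu})\to(a,b)$. By \eqref{taylor}, the normalized functions converge to $a$ and $b$ locally uniformly. Since $b$ is a nonzero polynomial, \eqref{blow} converges to $a/b$ almost everywhere and boundedly. Together with compactness, this proves the remaining assertions.
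\end{proof}

We call a set or a function \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of real analytic functions to compact boxes, and it is closed under first-order definitions. We use cell decomposition, definable choice, and the monotonicity theorem, in which the number of pieces is bounded over a definable family; see \cite{vdD98,DM96}. We also use the following facts from \cite{vdD86,Mi94,DM96}.
\begin{enumerate}
\item[(P1)] A definable function of $\sigma\in(0,1)$ is given, for small $\sigma$, by a convergent Puiseux series $\sum_{j\geq j_0}c_j\sigma^{j/d}$.
\item[(P2)] If $u(\sigma,\lambda)$ is definable, then for each $\lambda$ either $u(\sigma,\lambda)=0$ for all small $\sigma>0$, or $u(\sigma,\lambda)\sim c(\lambda)\sigma^{a(\lambda)}$ as $\sigma\to0^+$ with $c(\lambda)\neq0$. The functions $c$ and $a$ are definable, and $a$ takes only finitely many values, all rational.
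\end{enumerate}
A definable set is null exactly when its interior is empty, so essential suprema are definable. A definable function is continuous at almost every point. If it has a continuous representative, the graph of that representative is the closure of the graph over these points. The representative is therefore definable, uniformly in parameters.

\begin{lem}\label{tame}
\begin{enumerate}
\item[(a)] Let $(E_\lambda)$ be a definable family of subsets of a fixed ball. For every $\eta>0$ there is $r>0$ such that each $E_\lambda$ of measure at least $\eta$ contains a ball of radius $r$.
\item[(b)] Let $(u_\sigma)_{0<\sigma<1}$ be a definable family of bounded, uniformly continuous functions. There are $\delta,M>0$ such that
\[
|u_\sigma(\xi+w)-u_\sigma(\xi)|\leq\sigma^{-M}|w|^\delta
\]
for all $\xi,w$ and all small $\sigma$.
\item[(c)] A definable $\phi\in C_0$ is H\"older continuous on $\R^m$ and is $O(|\xi|^{-\delta})$ at infinity for some $\delta>0$.
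\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $E^0=E_\lambda$ and $E^k=\{\xi:\xi+[0,s]e_k\subset E^{k-1}\}$ for $1\leq k\leq m$. These sets form definable families in $(\lambda,s)$, so they meet every line in a bounded number of intervals. By Fubini's theorem, $\vol(E^{k-1}\setminus E^k)\leq Cs$. If $mCs<\eta$, then $E^m\neq\emptyset$, and $E_\lambda$ contains a cube of side $s$.

(b) The modulus of continuity $\omega(s,\sigma)$ of $u_\sigma$ is definable and tends to zero with $s$. By (P2), there is one $\delta>0$ for which $\sup_{s>0}s^{-\delta}\omega(s,\sigma)$ is finite for every $\sigma$. Apply (P1) to this supremum.

(c) Apply (P1) to the modulus of continuity of $\phi$ and to $\sup_{|\xi|\geq1/\sigma}|\phi(\xi)|$.
\end{proof}

\section{A decomposition of definable families}

In this section a \emph{family} $f=(f_p)$ is a uniformly bounded definable family of functions $\R^m\to\C$. The parameter is either $p=\sigma\in(0,1)$ or $p=(t,\sigma)\in(0,1)^2$. Accordingly, we put
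\[
\Lim:=\lim_{\sigma\to0}\qquad\text{or}\qquad\Lim:=\lim_{t\to0}\lim_{\sigma\to0}.
\]
A statement holds \emph{eventually} if it holds for all small $\sigma$ or, respectively, for all small $t$ and all $\sigma<\sigma_0(t)$. A definable condition on $p$ either eventually holds or eventually fails. For a definable real function of $p$, $\Lim$ exists in $[-\infty,\infty]$, and the function eventually lies in any given neighborhood of this limit.

View $S\in\Aff$ as a matrix of size $m+1$, and let $\langle S\rangle$ be the larger of the Euclidean operator norms of $S$ and $S^{-1}$. This quantity is submultiplicative and has compact sublevel sets. A \emph{frame} is a definable map $T:p\mapsto T_p\in\Aff$. For a family $f$, the pointwise limit
\[
f^T:=\Lim f_p\circ T_p
\]
is definable. By dominated convergence, it is also a limit in $\Lloc$. Two frames $T,T'$ are \emph{equivalent} if $\Lim\langle T_p^{-1}T'_p\rangle<\infty$. In that case $f^{T'}=f^T\circ S$ almost everywhere, where $S=\Lim T_p^{-1}T_p'\in\Aff$.

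Let $\mathcal R$ be the linear span of the bounded continuous functions that are invariant under some nonzero translation. This space is invariant under $\Aff$. Call a function $g$ \emph{rigid} if $\langle S\rangle$ is bounded on the set $\{S\in\Aff:g\circ S=g\text{ a.e.}\}$.

\begin{lem}\label{ridge}
Let $\phi\in C_0$.
\begin{enumerate}
\item[(a)] Let $S$ be a frame. If $S_p$ has a finite limit $S_0$, then $\Lim\phi\circ S_p=\phi\circ S_0$. Otherwise $\Lim\phi\circ S_p=0$ almost everywhere. In particular, this limit is uniformly continuous, and it belongs to $\mathcal R$ if $\Lim\langle S_p\rangle=\infty$.
\item[(b)] If $\phi\neq0$, then $\phi\notin\mathcal R$, and every function in $\phi+\mathcal R$ is rigid.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first case is clear. If $\Lim\langle S_p\rangle=\infty$ in that case, the linear part of $S_0$ is singular, so $\phi\circ S_0\in\mathcal R$. In the second case, divide the affine map $S_p$ by the norm of its coefficient vector. The limit is a nonzero affine map, and $|S_p\xi|\to\infty$ off its zero set.

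(b) Each element of $\mathcal R$ is annihilated by a product of operators $u\mapsto u(\cdot+w)-u$ with $w\neq0$. These operators are injective on $C_0$, so $\mathcal R\cap C_0=\{0\}$. If $S$ fixes an element of $\phi+\mathcal R$, then $\phi\circ S-\phi\in\mathcal R\cap C_0$, and hence $\phi\circ S=\phi$. Thus $S$ and $S^{-1}$ preserve the set $\{|\phi|\geq\|\phi\|_\infty/2\}$. This set is compact and has nonempty interior, which bounds $\langle S\rangle$.
\end{proof}

The next lemma is what makes the decomposition finite.

\begin{lem}\label{finite}
For any family $f$, there are only finitely many equivalence classes of frames $T$ for which $f^T$ is rigid.
\end{lem}

\begin{proof}
For $R>1$ and $r>0$, let $\Omega(p,R,r)$ be the set of $U\in\Aff$ with the following property: for every $S$ with $\langle S\rangle=R$, there is a ball of radius $r$ inside $B_{1/r}$ on which
\[
|f_p\circ U\circ S-f_p\circ U|\geq r.
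\]
Partition the definable set $\{(p,R,r,U):U\in\Omega(p,R,r)\}$ into $N$ cells. Since $R$ and $r$ are among the coordinates, $N$ depends only on $f$.

Suppose that $T^0,\ldots,T^N$ are frames for which the functions $g_j=f^{T^j}$ are rigid. Choose $R$ so large that no $S$ with $\langle S\rangle=R$ fixes any $g_j$. These $S$ form a compact set. Hence there are $R',\eta>0$ such that
\[
\|g_j\circ S-g_j\|_{L^1(B_{R'})}\geq2\eta\qquad(\langle S\rangle=R,\ 0\leq j\leq N).
\]
Eventually the same holds, for all these $S$ at once, with $f_p\circ T^j_p$ in place of $g_j$ and $\eta$ in place of $2\eta$. As $f$ is bounded, the difference then exceeds a fixed positive number on a subset of $B_{R'}$ whose measure is bounded below. By Lemma~\ref{tame}(a), there is $r>0$ such that eventually $T_p^j\in\Omega(p,R,r)$ for all $j$.

Two of the frames, say $T^0$ and $T^1$, eventually lie in the same cell. The fibers of a cell over $(p,R,r)$ are homeomorphic to an open cube or a point, definably in the parameters. Using segments in the cube, we obtain a definable family of continuous paths
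\[
\gamma_p:[0,1]\to\Omega(p,R,r),\qquad\gamma_p(0)=T_p^0,\quad\gamma_p(1)=T_p^1.
\]
By the monotonicity theorem, the total variation of $s\mapsto f_p(\gamma_p(s)\xi)$ is at most a constant $C$ independent of $p$ and $\xi$.

Put $s_0=0$, and let $s_{l+1}$ be the first $s>s_l$ with $\langle\gamma_p(s_l)^{-1}\gamma_p(s)\rangle=R$, as long as there is one. By the definition of $\Omega$,
\[
\int_{B_{1/r}}|f_p(\gamma_p(s_{l+1})\xi)-f_p(\gamma_p(s_l)\xi)|\,d\xi\geq r\vol(B_r).
\]
The number of steps is therefore at most $l_0:=C\vol(B_{1/r})/(r\vol(B_r))$. It follows that eventually $\langle(T_p^0)^{-1}T_p^1\rangle\leq R^{l_0+1}$. Thus any $N+1$ frames with rigid limits include two equivalent ones.
\end{proof}

\begin{Prop}\label{profile}
Let $f$ be a family such that each $f_p$ tends to zero at infinity and $f^T$ is uniformly continuous for every frame $T$. Then there are definable $\phi_1,\ldots,\phi_J\in C_0$ and frames $T^1,\ldots,T^J$, with $J\geq0$, such that
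\begin{equation}\label{decomp}
\Lim\Bigl\|f_p-\sum_{j=1}^J\phi_j\circ(T_p^j)^{-1}\Bigr\|_\infty=0
\end{equation}
and, almost everywhere,
\begin{equation}\label{recursive}
\phi_j=\Lim\Bigl(f_p-\sum_{l<j}\phi_l\circ(T_p^l)^{-1}\Bigr)\circ T_p^j.
\end{equation}
\end{Prop}

\begin{proof}
We first show that if $\Lim\|f_p\|_\infty>0$, then $f^T\in C_0\setminus\{0\}$ for some frame $T$. Consider the finite definable function
\[
V(p,\varepsilon):=\sup\{|\det U|:U\in\Aff,\ |f_p\circ U|\geq\varepsilon\text{ on }B_1\},
\]
with $\sup\emptyset=0$. For each small $\varepsilon>0$ it is eventually positive. By (P2), applied twice in the two-parameter case, there is a monomial in $p$ such that the quotient of $V(p,\varepsilon)$ by this monomial has a finite positive $\Lim$. The exponents depend definably on $\varepsilon$ and take finitely many values. They are thus constant on some interval $(0,\varepsilon_0]$, and
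\begin{equation}\label{volume}
\Lim\frac{V(p,\varepsilon)}{V(p,\varepsilon_0)}<\infty\qquad(0<\varepsilon\leq\varepsilon_0).
\end{equation}
Choose a frame $T$ such that eventually $|f_p\circ T_p|\geq\varepsilon_0$ on $B_1$ and $|\det T_p|\geq V(p,\varepsilon_0)/2$. Let $g$ be the uniformly continuous representative of $f^T$. Then $g\neq0$.

Suppose that $g\notin C_0$. There are $\varepsilon\in(0,\varepsilon_0]$ and a definable curve $\gamma$ with $|\gamma(s)|=s$ and $|g(\gamma(s))|\geq3\varepsilon$ for large $s$. By uniform continuity, $|g|\geq2\varepsilon$ on a tube of fixed radius about this curve. By (P1), $\gamma'(s)$ tends to a unit vector, so the tube contains arbitrarily long cylinders of fixed radius. It therefore contains ellipsoids $S(B_1)$, $S\in\Aff$, with $|\det S|$ arbitrarily large.

For each such $S$, eventually $|f_p\circ T_p\circ S|\geq\varepsilon$ on at least half of $B_1$. Apply Lemma~\ref{tame}(a) to the sets $\{\xi\in B_1:|f_p(U\xi)|\geq\varepsilon\}$, indexed by $(p,U)$. It gives $r>0$, independent of $S$, such that eventually
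\[
V(p,\varepsilon)\geq r^m|\det S|\,|\det T_p|\geq\tfrac12r^m|\det S|\,V(p,\varepsilon_0).
\]
This contradicts \eqref{volume}. Hence $g\in C_0$.

We now iterate, starting with $J=0$. Suppose that we have pairwise inequivalent frames $T^1,\ldots,T^J$ and nonzero definable $\phi_j\in C_0$ satisfying \eqref{recursive}, such that the remainder
\[
h_p:=f_p-\sum_{j\leq J}\phi_j\circ(T_p^j)^{-1}
\]
has $h^{T^j}\in\mathcal R$ for all $j\leq J$. By Lemma~\ref{ridge}(a), $h$ satisfies the hypotheses of the proposition. If \eqref{decomp} fails, the first part of the proof gives a frame $T^{J+1}$ with $\phi_{J+1}:=h^{T^{J+1}}\in C_0\setminus\{0\}$. Since $\phi_{J+1}\notin\mathcal R$, this frame is not equivalent to an earlier one. By Lemma~\ref{ridge}(a), the enlarged list has the same properties.

At every stage $f^{T^j}\in\phi_j+\mathcal R$, so $f^{T^j}$ is rigid by Lemma~\ref{ridge}(b). By Lemma~\ref{finite}, the process stops.
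\end{proof}

Proposition~\ref{profile} requires information about all frames, whereas tangents involve only matrices $L_\nu\to0$. The second parameter allows us to bridge this difference. By a \emph{cutoff} we mean a compactly supported semialgebraic function of class $C^{2m}$. Fix a cutoff $\psi$ that equals one on $B_1$ and is supported in $B_2$.

\begin{defn}
A family $(f_\sigma)_{0<\sigma<1}$ is \emph{regular} if its members are supported in a fixed ball and every $\Lloc$ limit of a sequence
\[
\xi\mapsto f_{\sigma_\nu}(\xi_\nu+L_\nu\xi),\qquad\sigma_\nu\in(0,1),\quad\xi_\nu\in\R^m,\quad\det L_\nu\neq0,\quad L_\nu\to0,
\]
is uniformly continuous.
\end{defn}

\begin{Prop}\label{regular}
A regular family consists of continuous functions and satisfies the hypotheses of Proposition~\ref{profile}. The norm in \eqref{decomp} is then $O(\sigma^\delta)$ for some $\delta>0$.
\end{Prop}

\begin{proof}
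Fix $\xi_0\in\R^m$ and consider the two-parameter family
\[
F_{t,\sigma}(\xi):=\psi(\xi)f_\sigma(\xi_0+t\xi).
\]
If a frame $T$ has no finite limit, then $F^T=0$ by Lemma~\ref{ridge}(a). If it has a finite limit $T_0$, then
\[
F^T(\xi)=\psi(T_0\xi)\,\Lim f_\sigma(\xi_0+tT_p\xi).
\]
The linear part of $tT_p$ tends to zero, so the second factor is uniformly continuous by regularity. Thus Proposition~\ref{profile} applies to $F$.

Let $\varepsilon>0$. Approximate the resulting functions $\phi_j$ uniformly by elements of $\FA$, and fix a sufficiently small $t$. By affine invariance of the norm, for all small $\sigma$ the function $f_\sigma$ is within $\varepsilon$, almost everywhere on $\xi_0+B_t$, of a function whose norm in $\FA$ is bounded independently of $\sigma$. Finitely many such balls cover a closed ball containing the supports. A smooth partition of unity now gives functions $u_\sigma$ with
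\begin{equation}\label{approx}
\|f_\sigma-u_\sigma\|_\infty\leq\varepsilon,\qquad\|u_\sigma\|_\FA\leq C_\varepsilon\qquad\text{for all small }\sigma.
\end{equation}

Let $T$ be any one-parameter frame. By \eqref{approx} and Remark~\ref{measures}, applied to $u_\sigma\circ T_\sigma$, the function $f^T$ is within $\varepsilon$ of a uniformly continuous function. As $\varepsilon$ is arbitrary, $f^T$ is uniformly continuous.

For fixed $\sigma_0$, the constant family $f_{\sigma_0}$ is also regular, so \eqref{approx} shows that $f_{\sigma_0}$ is continuous. Finally, the norm in \eqref{decomp} is definable and tends to zero, so (P1) gives the rate.
\end{proof}

To pass from the supremum norm to the norm of $\FA$, we need derivative estimates that are invariant under $\Aff$. An \emph{arrangement} $\mathcal L$ is a finite list of real affine functions on $\R^m$, none identically zero. Let $Z(\mathcal L)$ be the union of their zero sets, and put
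\[
|w|_\xi:=\sum_{\ell\in\mathcal L}\frac{|\ell(\xi+w)-\ell(\xi)|}{|\ell(\xi)|},\qquad\xi\notin Z(\mathcal L),\quad w\in\R^m.
\]
If $\mathcal L$ contains the coordinate functions, then $|w|\leq|\xi|\,|w|_\xi$.

\begin{defn}
A function $u$ belongs to $\Sigma(N,K)$ if $\|u\|_\infty\leq K$ and, for some arrangement $\mathcal L$ with at most $N$ members, its distributional derivatives on $\R^m\setminus Z(\mathcal L)$ satisfy
\[
|\partial_w^ju(\xi)|\leq K|w|_\xi^j\qquad(w\in\R^m,\ 1\leq j\leq2m).
\]
\end{defn}

\begin{rem}\label{class}
The class $\Sigma(N,K)$ is invariant under $\Aff$. The sum and the product of two of its members lie in $\Sigma(2N,K')$, where $K'$ depends only on $K$ and $m$. Every cutoff lies in some $\Sigma(m,K)$.

The class is also closed under $\Lloc$ limits. Indeed, normalize the coefficient vectors of the affine functions and pass to a subsequence along which they converge. Off the zero sets of the limits, the bounds converge locally uniformly, and so they pass to the distributional derivatives of the limit.
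\end{rem}

\begin{lem}\label{dyadic}
Let $u\in\Sigma(N,K)$ be supported in $B_R$, where $R\geq1$. Put $\omega_0=\|u\|_\infty$ and $\omega_j=\sup_{|w|\leq2^{-j}}\|u(\cdot+w)-u\|_\infty$ for $j\geq1$. Then
\[
\|u\|_\FA\leq C\sum_{j\geq0}(j+\log2R)^{2N+m}\,\omega_j^{1/2},
\]
where $C$ depends only on $m$, $N$ and $K$.
\end{lem}

\begin{proof}
We first show that, for $v\in\Sigma(N,K)$ supported in $B_1$ and $Y\geq2$,
\begin{equation}\label{logbound}
\int_{|y|\leq Y}|\widehat v(y)|\,dy\leq C(\log Y)^{N+m}\|v\|_\infty^{1/2}.
\end{equation}
Add the coordinate functions to the arrangement, and normalize each member so that $\sup_{B_1}|\ell|=1$. Then $\{\xi\in B_1:|\ell(\xi)|\leq\varepsilon\}$ has measure at most $C\varepsilon$. Take a smooth $\theta\geq0$, supported in $\{1/2\leq|s|\leq2\}$, with $\sum_{j\in\mathbb Z}\theta(2^js)=1$ for $s\neq0$. Let $J=\lceil m\log_2Y\rceil$ and
\[
v_{\mathbf j}:=v\prod_{\ell\in\mathcal L}\theta(2^{j_\ell}\ell),\qquad\mathbf j\in\{0,\ldots,J\}^{\mathcal L}.
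\]
The function $v-\sum v_{\mathbf j}$ is bounded by $\|v\|_\infty$ and vanishes off a set of measure $CY^{-m}$. Its contribution to \eqref{logbound} is at most $C\|v\|_\infty\leq C'\|v\|_\infty^{1/2}$.

For fixed $\mathbf j$, consider the Euclidean norm
\[
\|w\|_{\mathbf j}^2:=\sum_{\ell\in\mathcal L}4^{j_\ell}|\ell(w)-\ell(0)|^2.
\]
The support of $v_{\mathbf j}$ avoids $Z(\mathcal L)$ and has diameter at most $C$ in this norm. On that support, $|w|_\xi\leq C\|w\|_{\mathbf j}$. After an affine change of variables, $v_{\mathbf j}$ therefore becomes a function $\widetilde v$, supported in a fixed ball, whose derivatives up to order $2m$ are bounded by $C$. (Mixed derivatives are controlled by polarization.) Hence
\[
\|v_{\mathbf j}\|_\FA=\|\widetilde v\|_\FA\leq C\|\widetilde v\|_{H^m}\leq C\|\widetilde v\|_{L^2}^{1/2}\|\widetilde v\|_{H^{2m}}^{1/2}\leq C'\|v\|_\infty^{1/2}.
\]
There are at most $(J+1)^{N+m}$ pieces, so \eqref{logbound} follows.

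After a dilation, \eqref{logbound} bounds the integral of $|\widehat u|$ over $\max_k|y_k|\leq1$. If $j\geq1$ and $2^{j-1}\leq\max_k|y_k|\leq2^j$, then $|e^{i2^{-j}y_k}-1|\geq1/3$ for some $k$. On this region, apply \eqref{logbound} to dilates of the functions $u(\cdot+2^{-j}e_k)-u$. They belong to $\Sigma(2N,2K)$, are supported in $B_{2R}$, and are bounded by $\omega_j$. Summing over $j$ completes the proof.
\end{proof}

\begin{theo}\label{wiener}
Let $(f_\sigma)$ be a regular family. If $f_\sigma\in\Sigma(N,K)$ for fixed $N,K$ and all small $\sigma$, then
\[
\limsup_{\sigma\to0}\|f_\sigma\|_\FA<\infty.
\]
\end{theo}

\begin{proof}
By Propositions~\ref{profile} and~\ref{regular},
\[
f_\sigma=\sum_{j=1}^J\phi_j\circ(T_\sigma^j)^{-1}+h_\sigma,\qquad\|h_\sigma\|_\infty=O(\sigma^\delta).
\]
By \eqref{recursive}, Remark~\ref{class} and induction on $j$, all $\phi_j$ and, for small $\sigma$, all $h_\sigma$ lie in one class $\Sigma(N',K')$. We decrease $\delta$ below when necessary.

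Let $\phi$ be one of the $\phi_j$, and write
\[
\phi(\xi)=\psi(\xi)\phi(\xi)+\sum_{l\geq1}\bigl(\psi(2^{-l}\xi)-\psi(2^{1-l}\xi)\bigr)\phi(\xi).
\]
By Remark~\ref{class}, all terms lie in a common class. The $l$-th term is supported in $B_{2^{l+1}}$, and by Lemma~\ref{tame}(c) it has $\omega_j\leq C\min(2^{-\delta l},2^{-\delta j})$. By Lemma~\ref{dyadic}, the series converges absolutely in $\FA$. Thus $\phi\in\FA$.

Let $\chi$ be a cutoff equal to one on the supports of the $f_\sigma$. The functions $\chi h_\sigma$ are continuous and supported in a fixed ball. By Lemma~\ref{tame}(b), for small $\sigma$ they have
\[
\omega_j\leq C\min(\sigma^\delta,\sigma^{-M}2^{-\delta j})\leq C\,2^{-j\delta^2/(\delta+M)}.
\]
By Lemma~\ref{dyadic}, $\|\chi h_\sigma\|_\FA$ is bounded. Since $f_\sigma=\chi f_\sigma$, we conclude that
\[
\|f_\sigma\|_\FA\leq\|\chi\|_\FA\sum_{j=1}^J\|\phi_j\|_\FA+\|\chi h_\sigma\|_\FA\leq C
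\]
for small $\sigma$.
\end{proof}

\section{The classification theorem}

We now verify the hypotheses of Theorem~\ref{wiener} for the normalized resolvent. In Lemma~\ref{isregular} and Propositions~\ref{slow} and~\ref{symbol}, we assume that \emph{the Kreiss condition holds and every tangent is uniformly continuous}.

For $0<\sigma<1$ and $1\leq k\leq m$, put
\[
q_{k,\sigma}(\xi):=q(e^{i\xi-\sigma e_k}),\qquad g_{k,\sigma}(\xi):=G_k(e^{i\xi-\sigma e_k}).
\]
Here $g_{k,\sigma}$ is given by \eqref{Gdef} where $q_{k,\sigma}\neq0$, and is set equal to zero elsewhere. The exceptional set is null, since $q_{k,\sigma}$ is a trigonometric polynomial with constant term one. Off this set,
\begin{equation}\label{radial}
g_{k,\sigma}(\xi)=\lim_{\tau\to0^+}G_k(e^{i\xi-\sigma e_k-\tau\mathbf 1}),
\end{equation}
so the functions $g_{k,\sigma}$ are uniformly bounded. We also define
\begin{equation}\label{hdef}
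\Lambda_\sigma(\xi):=(1-e^{-\sigma})\frac{\partial}{\partial\sigma}\log|q(e^{i\xi-\sigma\mathbf 1})|.
\end{equation}
Jacobi's formula for the derivative of a determinant gives
\begin{equation}\label{jacobi}
\Lambda_\sigma(\xi)=\operatorname{Re}\sum_{k=1}^mz_k\tr G_k(z),\qquad z=e^{i\xi-\sigma\mathbf 1}.
\end{equation}

\begin{lem}\label{isregular}
For every cutoff $\chi$, the family $\chi\Lambda_\sigma$ and the entries of the families $\chi g_{k,\sigma}$ are regular.
\end{lem}

\begin{proof}
These families are bounded and definable. Substitute $\sigma_\nu$ for $\sigma$ and $\xi_\nu+L_\nu\xi$ for $\xi$. Along a subsequence, the factor $\chi$ and the factors $z_k$ in \eqref{jacobi} tend to constants. The assertion for $\chi\Lambda_\sigma$ then follows from Proposition~\ref{rational}.

Since $L_\nu$ is invertible, \eqref{radial} holds at $\xi_\nu+L_\nu\xi$ for almost every $\xi$. We can thus choose $\tau_\nu>0$ so that, with $z_\nu=e^{i\xi_\nu-\sigma_\nu e_k-\tau_\nu\mathbf 1}$, the function $G_k(z_\nu e^{iL_\nu\xi})$ is within $1/\nu$ of $g_{k,\sigma_\nu}(\xi_\nu+L_\nu\xi)$ in $L^1(B_\nu)$. By Proposition~\ref{rational}, a subsequence of the latter functions converges to a block of a tangent.
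\end{proof}

The next proposition says that $|q|$ varies slowly on the torus, relative to the distances from finitely many hyperplanes. Write $Q(\xi):=|q(e^{i\xi})|$.

\begin{Prop}\label{slow}
For every $R>0$ there are $\eta\in(0,1)$ and an arrangement $\mathcal L$, containing the coordinate functions, such that
\[
Q(\xi+w)\leq\eta^{-1}Q(\xi)\qquad\text{whenever }\xi\in B_R\setminus Z(\mathcal L)\text{ and }|w|_\xi<\eta.
\]
\end{Prop}

\begin{proof}
Apply Propositions~\ref{profile} and~\ref{regular} to $\chi\Lambda_\sigma$, where $\chi=1$ on $B_{2R}$. Expand the coefficients of $(T_\sigma^j)^{-1}$ in Puiseux series and delete the terms with positive exponents. This gives maps $Y_j(\sigma,\xi)$, each coordinate of which is a finite sum
\begin{equation}\label{puiseux}
\sum_a\sigma^a\ell_a(\xi)
\end{equation}
with distinct exponents $a\leq0$ and nonzero affine functions $\ell_a$. The deleted terms tend to zero uniformly on $B_{2R}$. Since the $\phi_j$ are uniformly continuous,
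\begin{equation}\label{Lapprox}
\Bigl|\Lambda_\sigma(\xi)-\sum_j\phi_j(Y_j(\sigma,\xi))\Bigr|\leq\varepsilon(\sigma)\qquad(\xi\in B_{2R},\ 0<\sigma<1),
\end{equation}
where $\varepsilon(\sigma)$ is bounded and tends to zero with $\sigma$. Let $\mathcal L$ consist of all the $\ell_a$ and the coordinate functions, and let $N$ be its length.

Fix $\xi\in B_R\setminus Z(\mathcal L)$ and $w$ with $|w|_\xi<\eta<1$, so that $\xi+w\in B_{2R}$. Let $E$ be the set of $\sigma$ for which two terms of one of the sums \eqref{puiseux} have moduli within a factor $2N$ of each other. The exponents are distinct, so $\int_Ed\sigma/\sigma\leq C$, with $C$ independent of $\xi$. For $\sigma\notin E$ one term dominates, and
\[
\sum_a\sigma^a|\ell_a(\xi)|\leq3\Bigl|\sum_a\sigma^a\ell_a(\xi)\Bigr|.
\]
Consequently $|Y_j(\sigma,\xi+w)-Y_j(\sigma,\xi)|\leq3\eta|Y_j(\sigma,\xi)|$ for $\sigma\notin E$. Because $\phi_j\in C_0$, the quantity
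\[
\mu(\eta):=\sum_j\sup\{|\phi_j(y')-\phi_j(y)|:|y'-y|\leq3\eta|y|\}
\]
tends to zero with $\eta$. The function $\log|q(e^{i\xi-\mathbf 1})|$ is bounded. Integrating \eqref{hdef} over $[s,1]$ and using \eqref{Lapprox}, we obtain, for $0<s<1$,
\begin{equation}\label{logratio}
\log\frac{|q(e^{i(\xi+w)-s\mathbf 1})|}{|q(e^{i\xi-s\mathbf 1})|}\leq C+2\mu(\eta)\log\frac1s+4\int_s^1\varepsilon(\sigma)\frac{d\sigma}\sigma.
\end{equation}

Suppose that the conclusion fails for this $\mathcal L$ and every $\eta$. For each $\eta$, the violating pairs $(\xi,w)$ form a nonempty open set, so some of them have $Q(\xi)>0$. Choose such pairs definably in $\eta$. By (P1), there is $M>0$ such that, for small $\eta$,
\[
\eta\,Q(\xi+w)>Q(\xi)\geq\eta^M.
\]
Take $s=\eta^{M+1}$. Since $q$ is Lipschitz on $\overline\D^{\,m}$, the left side of \eqref{logratio} is at least $\log(1/\eta)-o(1)$ as $\eta\to0$. The right side is $o(\log(1/\eta))$, a contradiction.
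\end{proof}

\begin{Prop}\label{symbol}
For every cutoff $\chi$ there are $N$ and $K$ such that the entries of $\chi g_{k,\sigma}$ belong to $\Sigma(N,K)$ for all $k$ and all $0<\sigma<1/n$.
\end{Prop}

\begin{proof}
We first show that
\begin{equation}\label{nodes}
C^{-1}|q_{k,\sigma}(\xi)|\leq\sum_{l=0}^nQ(\xi+l\sigma e_k)\leq C|q_{k,\sigma}(\xi)|\qquad(\xi\in\R^m).
\end{equation}
Fix $z_j=e^{i\xi_j}$ for $j\neq k$, and regard $q$ as a polynomial of degree at most $n$ in $z_k$. Put $\zeta_*=e^{i\xi_k-\sigma}$ and $\zeta_l=e^{i(\xi_k+l\sigma)}$ for $0\leq l\leq n$. The mutual distances of these points are comparable to $\sigma$. Lagrange interpolation at the $\zeta_l$ gives the first inequality. By Hurwitz's theorem, the polynomial either vanishes identically or has no zero in $\D$. In the second case each zero $\zeta$ has $|\zeta_*-\zeta|\geq1-e^{-\sigma}$, so that $|\zeta_l-\zeta|\leq C|\zeta_*-\zeta|$. Multiplying over the zeros gives the second inequality.

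Let $\chi$ be supported in $B_R$. Take $\mathcal L$ and $\eta$ from Proposition~\ref{slow} for the ball $B_{R+1}$, decreasing $\eta$ so that $\eta R\leq1$. From now on $|w|_\xi$ refers to the arrangement
\[
\mathcal L':=\{\ell(\cdot+l\sigma e_k):\ell\in\mathcal L,\ 0\leq l\leq n\},
\]
whose length as a list does not depend on $\sigma$. Apply Proposition~\ref{slow} to each term in \eqref{nodes}. This gives
\begin{equation}\label{slow2}
|q_{k,\sigma}(\xi+w)|\leq C|q_{k,\sigma}(\xi)|\qquad(\xi\in B_R\setminus Z(\mathcal L'),\ |w|_\xi<\eta).
\end{equation}
In particular $q_{k,\sigma}(\xi)\neq0$ for these $\xi$, since $q_{k,\sigma}$ cannot vanish on an open set.

Let $u$ be an entry of $q_{k,\sigma}g_{k,\sigma}$. By Cramer's rule, $u$ agrees almost everywhere with a polynomial of degree at most $n$ in $e^{i\xi}$, which we also call $u$. The Kreiss condition gives $|u|\leq C|q_{k,\sigma}|$. If $|w|_\xi=\eta/2$, then $|w|\leq1$, and \eqref{bern} and \eqref{slow2} give
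\[
|\partial_w^jq_{k,\sigma}(\xi)|+|\partial_w^ju(\xi)|\leq C|q_{k,\sigma}(\xi)|\qquad(0\leq j\leq2m).
\]
By the quotient rule and homogeneity in $w$,
\[
|\partial_w^j(u/q_{k,\sigma})(\xi)|\leq C|w|_\xi^j\qquad(\xi\in B_R\setminus Z(\mathcal L'),\ w\in\R^m,\ j\leq2m).
\]
Since $|w|\leq R|w|_\xi$ on $B_R$, multiplication by $\chi$ preserves these estimates.
\end{proof}

We can now prove the main result.

\begin{theo}[Classification theorem]\label{main}
Let $m\geq2$ and $A_1,\ldots,A_m\in\mathcal M_n(\C)$. The system $\mathcal S(A_1,\ldots,A_m)$ is
\begin{enumerate}
\item[(a)] Lyapunov stable if and only if the Kreiss condition holds and every tangent is uniformly continuous;
\item[(b)] asymptotically stable if and only if the Kreiss condition holds and every tangent is constant;
\item[(c)] neutrally stable if and only if the Kreiss condition holds, every tangent is uniformly continuous, and some tangent is not constant.
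\end{enumerate}
\end{theo}

\begin{proof}
\emph{(a), necessity.} By Lemma~\ref{abel}, $\Gamma:=\sup_{k,j}a_{k,j}$ is finite. Sorting words by their last letter gives $\|W_\beta\|\leq m\Gamma$ for $\beta\neq0$. Hence $\sum W_\beta z^\beta$ converges on $\D^m$ and inverts $I-P(z)$ there. Moreover,
\[
G_k(ze^{iL\xi})=(1-|z_k|)\sum_\beta W_\beta A_kz^\beta e^{i\beta\cdot L\xi}
\]
is the Fourier transform of a matrix measure of mass at most
\[
(1-|z_k|)\sum_{j\geq1}a_{k,j}|z_k|^{j-1}\leq\Gamma.
\]
Thus the Kreiss condition holds, and every tangent is uniformly continuous by Remark~\ref{measures}.

\medskip
\noindent\emph{(a), sufficiency.} Choose $\kappa\in C_c^\infty(\R^m)$ whose translates by $2\pi\mathbb Z^m$ sum to one, and a cutoff $\chi$ equal to one on its support. Let $f_\sigma$ be an entry of $g_{k,\sigma}$. By Lemma~\ref{isregular}, Proposition~\ref{symbol} and Theorem~\ref{wiener}, $\|\chi f_\sigma\|_\FA\leq C$ for small $\sigma$.

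The Fourier coefficient of the periodic function $f_\sigma$ at $\beta\in\mathbb Z^m$ is
\[
(2\pi)^{-m}\widehat{\kappa f_\sigma}(\beta)=(2\pi)^{-2m}\bigl(\widehat\kappa*\widehat{\chi f_\sigma}\bigr)(\beta).
\]
Since $\sup_y\sum_\beta|\widehat\kappa(\beta-y)|<\infty$, the moduli of these coefficients sum to at most $C'$. By \eqref{radial} and dominated convergence, the coefficient of $g_{k,\sigma}$ at $\beta\in\N_0^m$ is $(1-e^{-\sigma})e^{-\sigma\beta_k}W_\beta A_k$. Therefore
\[
(1-e^{-\sigma})\sum_{j\geq1}a_{k,j}e^{-\sigma(j-1)}\leq n^2C'
\]
for small $\sigma$. By Lemma~\ref{abel}, the system is Lyapunov stable.

\medskip
\noindent\emph{(b).} If the system is asymptotically stable, then $q$ has no zero in $\overline\D^{\,m}$ by Theorem~\ref{BMthm}. Hence $G$ is continuous on this compact set, the Kreiss condition holds, and all tangents are constant.

Conversely, suppose that the Kreiss condition holds but the system is not asymptotically stable. By Theorem~\ref{BMthm}, some $P(\zeta)$ with $\zeta\in\T^m$ has an eigenvalue $\mu$ with $|\mu|\geq1$. Since $q(\zeta/\mu)=0$, we have $|\mu|=1$. Replacing $\zeta$ by $\zeta/\mu$, we get $P(\zeta)v=v$ for some $v\neq0$. At $z=e^{-\sigma+i\sigma\xi_1}\zeta$,
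\[
\sum_{k=1}^mz_kG_k(z)v=\frac{1-e^{-\sigma}}{e^{\sigma-i\sigma\xi_1}-1}\,v\longrightarrow\frac v{1-i\xi_1}\qquad(\sigma\to0).
\]
By Proposition~\ref{rational}, a subsequence yields a tangent, and this tangent is not constant.

\medskip
\noindent\emph{(c).} This follows from (a) and (b).
\end{proof}

\section{Deciding the stability type}

Theorem~\ref{main} and Proposition~\ref{rational} turn Lyapunov stability into a statement about polynomials of bounded degree. We identify $\mathcal M_n(\C)^m$ with $\R^{2mn^2}$.

\begin{theo}\label{decide}
\begin{enumerate}
\item[(a)] For all $m\geq2$ and $n\geq1$, the asymptotically stable, neutrally stable and unstable tuples $(A_1,\ldots,A_m)$ form semialgebraic sets. Descriptions of these sets by polynomial inequalities with integer coefficients can be computed from $m$ and $n$.
\item[(b)] Fix $m\geq2$. For matrices with entries in $\mathbb Q(i)$, the stability type can be computed in time polynomial in $n$ and the bit length of the entries.
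\end{enumerate}
\end{theo}

\begin{proof}
(a) The Kreiss condition, membership in the set $X$ of \eqref{Xdef}, and the absence of zeros of $q$ in $\overline\D^{\,m}$ are first-order conditions over the ordered field $\R$, with the entries of the $A_k$ as free variables. For a nonzero polynomial $b$, the set $\{b\neq0\}$ is dense. Hence $a/b$ is uniformly continuous if and only if, for every $\varepsilon>0$, there is $\delta>0$ such that
\begin{equation}\label{UC}
\Delta_\varepsilon(a,b;\xi,\xi'):=|a(\xi)b(\xi')-a(\xi')b(\xi)|^2-\varepsilon|b(\xi)b(\xi')|^2\leq0
\end{equation}
whenever $|\xi-\xi'|<\delta$. All norms here are Euclidean. The assertion follows from Theorems~\ref{BMthm} and~\ref{main}, Proposition~\ref{rational}, and quantifier elimination.

\medskip
\noindent(b) A first-order sentence over $\R$ in prenex form with a fixed number of variables can be decided in time polynomial in its length and in the degrees and coefficient bit lengths of its polynomials \cite{Re92}. For fixed $m$, the determinant and the adjugate of $I-P(z)$ can be computed in polynomial time by interpolation. This disposes of the Kreiss condition and of asymptotic stability.

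Assume now that the Kreiss condition holds. We must express the uniform continuity of all tangents with a number of variables independent of $n$. Write $\lambda=(z,L)$, where $z\in\D^m$ and $\|L\|\leq1$, and put
\[
\Phi(\lambda):=(L,a_\lambda,b_\lambda)\in\R^M.
\]
The parameter $\lambda$ has $d=m^2+2m$ real coordinates, so $\dim X\leq d$. Both $D$ and $M$ are bounded by polynomials in $n$. Introduce $m+1$ auxiliary variables for $|z_1|,\ldots,|z_m|$ and for the reciprocal of the normalizing factor. Each is determined by a polynomial equation and a sign condition. In these variables $\Phi$ is a polynomial map, whose degree is polynomial in $n$ and whose coefficients are computable in polynomial time.

We label the points of $X$ by a generic projection, as in Whitney's embedding argument; compare \cite{So02}. For $t\in\R^{2d+1}$, let
\[
\pi_t:\R^M\to\R^{2d+1},\qquad\pi_t(u):=\Bigl(\sum_{j=1}^Mu_jt_l^{\,j}\Bigr)_{l=1}^{2d+1}.
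\]
For $u\neq u'$, only finitely many $t$ satisfy $\pi_t(u)=\pi_t(u')$. The values of $t$ for which $\pi_t$ is not injective on $X$ therefore form a semialgebraic set of dimension at most $2d$. Thus some $\pi_t$ is injective on $X$.

In the following formulas, $\varepsilon,\delta,\eta,\kappa$ range over the positive reals. Since $X$ is compact, $\pi_t$ is injective on $X$ exactly when
\begin{equation}\label{inj}
\forall\varepsilon\ \exists\delta\ \forall\lambda,\lambda':\quad|\pi_t\Phi(\lambda)-\pi_t\Phi(\lambda')|<\delta\ \Longrightarrow\ |\Phi(\lambda)-\Phi(\lambda')|<\varepsilon.
\end{equation}
For such $t$, consider the condition
\begin{equation}\label{test}
\begin{gathered}
\forall c\in\R^{2d+1}\ \forall\varepsilon\ \exists\delta\ \forall\xi,\xi'\ \forall\eta\ \exists\kappa\ \forall\lambda:\\
\bigl(|\xi-\xi'|<\delta,\ \ \|L\|<\kappa,\ \ |\pi_t\Phi(\lambda)-c|<\kappa\bigr)
\ \Longrightarrow\ \Delta_\varepsilon(a_\lambda,b_\lambda;\xi,\xi')\leq\eta.
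\end{gathered}
\end{equation}
If $c$ is not the image of a point $(0,a,b)\in X$, then by compactness no $\lambda$ satisfies the premise for small $\kappa$. If $c=\pi_t(0,a,b)$ with $(0,a,b)\in X$, then for every $\kappa$ some $\lambda$ satisfies the last two inequalities of the premise. By injectivity and compactness, all the corresponding points $\Phi(\lambda)$ approach $(0,a,b)$ as $\kappa\to0$. For this $c$, condition \eqref{test} is therefore the criterion \eqref{UC} for $a/b$.

Hence all tangents are uniformly continuous if and only if some $t$ satisfies \eqref{inj} and \eqref{test}. This sentence has $O(m^2)$ variables and polynomial size, which proves (b).
\end{proof}

The theorem also applies to the other usual notion of asymptotic stability in dimension two. There the system must be Lyapunov stable, and boundary data in $c_0$ must give $x_\alpha\to0$ as $\alpha_1+\alpha_2\to\infty$.

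\begin{cor}
For $m=2$, asymptotic stability in this sense is a semialgebraic condition. It is decidable in polynomial time for matrices with entries in $\mathbb Q(i)$.
\end{cor}

\begin{proof}
By \cite[Theorem~4.8 and Remark~4.9]{BMc0}, the property holds exactly when the system is Lyapunov stable, $\rho(A_1)<1$, $\rho(A_2)<1$, and $q$ has finitely many zeros on $\T^2$. Theorem~\ref{decide} covers the first condition. The next two say that $q(\cdot,0)$ and $q(0,\cdot)$ have no zero in $\overline\D$. The last says that every zero of $q$ on $\T^2$ is isolated there. These are first-order conditions in a fixed number of variables.
\end{proof}

\section{Examples on the critical spectral boundary}

The first example uses Theorem~\ref{main} in both directions. It shows that the polynomial $q$, the Kreiss condition and stability on the whole lattice do not together determine Lyapunov stability.

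\begin{ex}
Let $m=3$, $s\geq2$ and $n=s+2$, and let $E_{j,l}$ denote the matrix units. Define $A_1,A_2,A_3$ by
\[
P(z)=uE_{1,1}+v\sum_{j=1}^sE_{j,j+1}+z_3E_{s+1,s+2},\qquad u=\frac{z_1+z_2}2,\quad v=\frac{z_1-z_2}2.
\]
Then $q=1-u$ for every $s$, and the system is critical. Each nonzero entry of $P(z)^r$ is a product of factors $u$, $v$ and $z_3$, so the moduli of its coefficients sum to at most one. Hence
\[
\sup_r\sum_{\beta_1+\beta_2+\beta_3=r}\|W_\beta\|\leq n^2.
\]
The recurrence on $\mathbb Z^3$, started from bounded data on the plane $\alpha_1+\alpha_2+\alpha_3=0$, is thus stable in the maximum norm for every $s$.

The entries of $G_1$ and $G_2$ are polynomial multiples of the corresponding functions for the scalar system $\mathcal S(\frac12,\frac12,0)$. That system only takes averages, so it is Lyapunov stable. By Theorem~\ref{main}, these entries are bounded and their limits in \eqref{blow} are uniformly continuous. All entries of $G_3$ are continuous on $\overline\D^{\,3}$, except possibly
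\[
(1-|z_3|)\frac{v^s}{1-u}.
\]
On $\overline\D^{\,3}$ we have $|v|^2\leq1-|u|^2\leq2|1-u|$. This entry is therefore bounded by $2|v|^{s-2}$, and the Kreiss condition holds.

If $s\geq3$, the entry extends continuously to $\overline\D^{\,3}$, because $v=0$ wherever $u=1$. Its limits in \eqref{blow} are constant, so the system is Lyapunov stable. Being critical, it is neutrally stable.

If $s=2$, take
\[
z_1=(1-\varepsilon^3)e^{i(\varepsilon^2\xi_1+\varepsilon\xi_2)},\qquad z_2=(1-\varepsilon^3)e^{i(\varepsilon^2\xi_1-\varepsilon\xi_2)},\qquad z_3=0.
\]
As $\varepsilon\to0$, the entry tends to $2\xi_2^2/(2i\xi_1-\xi_2^2)$. This function has no continuous extension to $\xi_1=\xi_2=0$, so the system is unstable.
\end{ex}

The second example shows how dispersion appears in the criterion. Its instability is due to Bourget and McMillen; see \cite[Example~5.11]{BMc0}.

\begin{ex}
Let $m=2$ and
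\[
A_1=\begin{bmatrix}4/7&0\\1/2&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\-1/14&0\end{bmatrix}.
\]
With $\mu(z_2)=(8+7z_2)/(14+z_2^2)$, we have
\[
\tr G_1(z)=\frac{(1-|z_1|)\mu(z_2)}{1-z_1\mu(z_2)},\qquad\log\mu(e^{it})=\frac{it}3+\frac{28i}{405}t^3+O(t^4).
\]
Take $z_1=\exp(-\varepsilon^3+i\varepsilon^3\xi_1-i\varepsilon\xi_2/3)$ and $z_2=\exp(-\varepsilon^4+i\varepsilon\xi_2)$. As $\varepsilon\to0$,
\[
\tr G_1(z)\longrightarrow\frac1{1-i\bigl(\xi_1+\frac{28}{405}\xi_2^3\bigr)}.
\]
This limit is bounded and smooth, but it is not uniformly continuous. By Proposition~\ref{rational} and Theorem~\ref{main}, the system is unstable.
\end{ex}

\section{Conclusion}

For bounded boundary data and Pringsheim convergence, the normalized resolvent determines the stability type of \eqref{rec} in every dimension and for arbitrary matrices. Under the Kreiss condition, constant tangents correspond to asymptotic stability and uniformly continuous tangents to Lyapunov stability. Each stability region is semialgebraic.

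Several quantitative questions remain. The exponent in the running time of Theorem~\ref{decide}(b) grows rapidly with $m$, and we do not claim that the algorithm is practical. It would be useful to identify a small, explicit set of tangents that suffices for the test. Our proof also gives no explicit value for the Lyapunov constant. Finally, one may ask whether the tangents of an unstable critical system determine the growth rate of its solutions.

\end{document}
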